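\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand*{\RLS}{\texttt{RLS}}
\newcommand*{\avg}{\varnothing}
\newcommand*{\Ex}{\mathbb{E}}

\begin{document}

\title{A Short Analysis of Load Balancing via\\ Randomized Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Randomized Local Search (\RLS), $m$ identical balls are spread over $n$
identical bins. At the times of its own rate-$1$ Poisson clock, each ball
inspects a uniformly random bin and joins it if that bin holds fewer balls than
its present one. Berenbrink, Kling, Liaw, and Mehrabian proved that, from any
start, perfect balance is reached in expected time $O(\ln n+n^2/m)$, and with
high probability in time $O(\ln n+\ln n\cdot n^2/m)$.

We give a short, self-contained proof of both bounds, with explicit constants.
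It follows one quadratic potential from start to finish. The main step is a
deterministic inequality for the drift of this potential, obtained by measuring
loads from their \emph{median}. The proof uses no coupling, no Chernoff bound,
and no case distinction on $m$ and $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $m$ identical users share $n$ identical resources, and that each
user would like its resource to have as few users as possible. Nobody wants to
switch precisely when the system is \emph{perfectly balanced}, that is, when any
two loads are within $1$ of each other. This is the unit-weight case of the game
of Koutsoupias and Papadimitriou~\cite{KP}. A basic question in distributed load
balancing is how quickly users get there when they act without coordination and
see only one other resource at a time.

\subsection{Protocol and Results in a Nutshell}

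Under \emph{Randomized Local Search} (\RLS), users wake up independently at rate
$1$, probe a random resource, and switch if the probed resource has smaller
load. Berenbrink, Kling, Liaw, and Mehrabian~\cite{BKLM} showed that the time to
perfect balance is $O(\ln n+n^2/m)$ in expectation and
$O(\ln n+\ln n\cdot n^2/m)$ with high probability. Their proof first shows, by a
coupling, that undoing moves cannot help the protocol. It then reduces to the
case that $n$ divides $m$ and runs through three phases. The first phase treats
small and large average loads separately and iterates a concentration argument,
and the second has two subphases.

We reprove their theorem in full (Theorem~\ref{thm:main}) by a direct
calculation. We use the classical quadratic potential, normalized to vanish at
perfect balance. The \emph{Median Lemma} (Lemma~\ref{lem:median}) bounds from
below the rate at which this potential falls, in every configuration. Two
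applications of a standard drift argument then give one tail bound, which
implies both parts of the theorem.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model}
fixes the model. Section~\ref{sec:results} states the theorem and proves the
Median Lemma. Section~\ref{sec:aux} supplies the drift argument, and
Section~\ref{sec:analysis} applies it. We conclude in
Section~\ref{sec:conclusion}.

\section{Related Work}\label{sec:related}

From here on, users are \emph{balls} and resources are \emph{bins}. Three lines
of work bear on our proof; see~\cite{BKLM} for a wider survey.

\begin{enumerate}
\item \emph{Local Search:}
The study of \RLS{} begins with Goldberg~\cite{Gol}, whose bound corresponds to
expected time $O(n^2)$. Ganesh, Lilienthal, Manjunath, Prouti\`ere, and
Simatos~\cite{GLMPS} obtained $O((\ln n)^2+\ln n\cdot n^2/m)$ by following the
maximum load and the number of bins attaining it. The closest work to ours
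is~\cite{BKLM}, which removed the extra logarithm; we know of no other proof of
its bounds. We use none of its lemmas, but we retain one observation from its
last two phases: near balance, progress is governed by the \emph{product} of the
numbers of overloaded and underloaded bins. It appears below as the term $uv$.

\item \emph{Quadratic Potentials:}
Up to an additive constant, our potential is that of Rosenthal~\cite{Ros}.
Versions of it are used for sequential selfish moves in~\cite{EKM,Gol} and for
concurrent ones in~\cite{BFGGHM}. Berenbrink, Friedetzky, Kaaser, and
Kling~\cite{BFKK} analyze a different process, in which random pairs of bins
average their loads. They follow the quadratic potential until it is below $n$
and then track individual balls. Our first phase ends at a similar threshold,
but we keep the potential all the way to zero.

\item \emph{Drift Analysis:}
Lemma~\ref{lem:drift} is a continuous-time form of the multiplicative drift
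theorem of Doerr, Johannsen, and Winzen~\cite{DJW}, with the tail bound of Doerr
and Goldberg~\cite{DG}. Rescaling a potential before applying such a theorem is
also standard; see Lengler's survey~\cite{Len}. Our contribution is the Median
Lemma and the two rescalings that go with it.
\end{enumerate}

\section{Model and Notation}\label{sec:model}

Throughout, $n\ge2$ and $m\ge1$ (with one bin there is nothing to balance). A
\emph{configuration} is a vector $\ell=(\ell_1,\dots,\ell_n)$ of nonnegative
integer \emph{loads} with sum $m$. The average load $\avg:=m/n$ need not be an
integer and may be less than $1$. We call $\ell$ \emph{perfectly balanced} if
$|\ell_i-\avg|<1$ for all $i$. Equivalently, all loads lie in $\{k,k+1\}$ for
some integer $k$.

\paragraph{Protocol Description}
The balls carry independent Poisson clocks of rate $1$. When the clock of a ball
in bin $i$ rings, the ball draws a bin $j$ uniformly from $\{1,\dots,n\}$ and
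moves there if $\ell_i>\ell_j$. Hence the configuration $\ell(t)$ at time $t$ is
a finite continuous-time Markov chain in which, for each pair $(i,j)$ with
$\ell_i>\ell_j$, a ball moves from $i$ to $j$ at rate $\ell_i/n$. We denote the
configuration after this move by $\ell^{i\to j}$.

\paragraph{Additional Notation}
We write $x_+:=\max\{x,0\}$, and $\binom x2:=x(x-1)/2$ for every integer $x$,
including negative ones. Note that $\binom x2$ is a nonnegative integer that
vanishes exactly for $x\in\{0,1\}$. \emph{With high probability} (w.h.p.) means
with probability at least $1-n^{-\Omega(1)}$.

\section{Results and Proof Outline}\label{sec:results}

We prove the theorem of~\cite{BKLM} in the following explicit form.

\begin{theorem}\label{thm:main}
Start \RLS{} in any configuration of $m\ge1$ balls in $n\ge2$ bins, and let $T$
be the first time at which it is perfectly balanced. Then
\[
  \Ex[T]\le 24\ln(n+1)+24+32\,\frac{n^2}{m},
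\]
and for every $s\ge0$,
\[
  \Pr\left[T>24\ln(n+1)+s\left(24+16\,\frac{n^2}{m}\right)\right]\le 3e^{-s}.
\]
In particular, $\Ex[T]=O(\ln n+n^2/m)$, and w.h.p.\
$T=O(\ln n+\ln n\cdot n^2/m)$.
\end{theorem}

When $n$ divides $m$, the order of the expectation bound cannot be
improved~\cite{GLMPS,BKLM}. Starting with all balls in one bin costs expected
time $\Omega(\ln n)$, and starting with a single misplaced ball costs
$\Omega(n^2/m)$.

\paragraph{The Potential}
For a configuration $\ell$, define
\[
  \Psi(\ell):=\min_{k\in\mathbb Z}\sum_{i=1}^n\binom{\ell_i-k}{2},
  \qquad
  \delta_{ij}:=(\ell_i-\ell_j-1)_+,
  \qquad
  D(\ell):=\sum_{i,j}\frac{\ell_i}{n}\,\delta_{ij}.
\]
We drop the argument $\ell$ when it is clear. The next lemma shows that $D$ is
the expected rate at which $\Psi$ decreases.

\begin{lemma}\label{lem:basic}
The potential $\Psi$ is an integer between $0$ and $m^2$, and it vanishes
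exactly on perfectly balanced configurations. If $\ell_i>\ell_j$, then
$\Psi(\ell^{i\to j})=\Psi(\ell)-\delta_{ij}$. In particular, $\Psi$ never
increases under \RLS.
\end{lemma}

\begin{proof}
The sum for $k$ is a nonnegative integer, and it is zero exactly when all loads
lie in $\{k,k+1\}$. The sum for $k=0$ is at most $m^2$. Since
$\binom{x+1}2-\binom x2=x$, the move lowers the sum for $k$ by
$(\ell_i-k-1)-(\ell_j-k)=\delta_{ij}$. This amount does not depend on $k$, so
the minimum drops by the same amount.
\end{proof}

\paragraph{Measuring from the Median}
The potential can be large for two reasons. Some loads may be far from the
median, and then each of these bins makes progress with at least half of all
bins as partners. Or there may be many bins on both sides of the median, and
then every pair from opposite sides makes progress. The following lemma
quantifies this.

\begin{lemma}[Median Lemma]\label{lem:median}
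Every configuration satisfies
\[
  D\ge\frac{\Psi+\avg\sqrt\Psi}{12}\quad\text{if }\Psi>n,
  \qquad\text{and}\qquad
  D\ge\frac{\avg\,\Psi^{3/2}}{4n}\quad\text{if }1\le\Psi\le n.
\]
\end{lemma}

\begin{proof}
Let $c$ be the $\lceil n/2\rceil$-th smallest load. The sets
$H:=\{i:\ell_i\ge c\}$ and $L:=\{j:\ell_j\le c\}$ cover all bins, and each has
at least $n/2$ elements. Let $u$ and $v$ count the bins with load strictly above
and strictly below $c$, respectively, and set
\[
  w:=\min\{u,v\}\le n/2,\qquad
  x_i:=(|\ell_i-c|-1)_+,\qquad
  Q:=\sum_i x_i^2 .
\]
We bound both $\Psi$ and $D$ in terms of $w$ and $Q$.

\emph{Upper bound on $\Psi$.}
Take $k=c$ in the definition of $\Psi$. A bin with $\ell_i\ge c$ contributes
$\binom{x_i+1}2\le x_i^2$, and a bin with $\ell_i<c$ contributes
$\binom{x_i+2}2\le1+2x_i^2$. Thus $\Psi\le v+2Q$. Taking $k=c-1$ exchanges the
two sides of the median, because $\binom{\ell_i-c+1}2=\binom{c-\ell_i}2$, and
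gives $\Psi\le u+2Q$. Hence
\begin{equation}\label{eq:upper}
  \Psi\le w+2Q.
\end{equation}

\emph{Lower bounds on $D$.}
For $i\in H$ and $j\in L$ we have $\delta_{ij}=x_i+x_j$ if one of the two loads
equals $c$, and $\delta_{ij}=x_i+x_j+1$ for the remaining $uv$ pairs. Summing
over $H\times L$ yields
\[
  \sum_{i,j}\delta_{ij}^2\ge\frac n2\,Q
  \qquad\text{and}\qquad
  \sum_{i,j}\delta_{ij}\ge\frac n2\sum_i x_i+uv\ge\frac n2\sqrt Q+w^2 .
\]
Since $\ell_i\ge\delta_{ij}$, we have $nD\ge\sum_{i,j}\delta_{ij}^2$. We also
have $nD\ge\avg\sum_{i,j}\delta_{ij}$, by Chebyshev's sum inequality. Indeed,
the function $h(y):=\sum_j(y-\ell_j-1)_+$ is nondecreasing and
$\sum_i(\ell_i-\avg)=0$, so
\[
  nD-\avg\sum_{i,j}\delta_{ij}
  =\sum_i(\ell_i-\avg)\,h(\ell_i)
  =\sum_i(\ell_i-\avg)\bigl(h(\ell_i)-h(\avg)\bigr)\ge0 .
\]
Altogether,
\begin{equation}\label{eq:lower}
  D\ge\frac Q2
  \qquad\text{and}\qquad
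  D\ge\frac{\avg\sqrt Q}{2}+\frac{\avg\,w^2}{n}.
\end{equation}

\emph{Comparison.}
Suppose that $Q\ge\Psi/4$. Then \eqref{eq:lower} gives $8D\ge\Psi$ and
$4D\ge\avg\sqrt\Psi$. Adding these proves the first claim, and for $\Psi\le n$
the latter inequality alone proves the second. Suppose instead that $Q<\Psi/4$.
Then \eqref{eq:upper} gives $\Psi<2w\le n$, so only the second claim applies,
and \eqref{eq:lower} gives
$D\ge\avg\Psi^2/(4n)\ge\avg\Psi^{3/2}/(4n)$.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}

We need just one probabilistic tool, and we include its proof.

\begin{lemma}[Multiplicative Drift, cf.~\cite{DJW,DG}]\label{lem:drift}
Fix an initial configuration with potential $\Psi_0$, and let $b\ge0$ and
$\lambda>0$. Let $f\colon[0,\infty)\to[0,\infty)$ be concave, and differentiable
on $(0,\infty)$. Suppose that every configuration with $b<\Psi\le\Psi_0$
satisfies
\[
  f(\Psi)\ge1\qquad\text{and}\qquad f'(\Psi)\,D\ge\lambda f(\Psi).
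\]
Then $\tau:=\inf\{t:\Psi(\ell(t))\le b\}$ satisfies
$\Pr[\tau>t]\le f(\Psi_0)\,e^{-\lambda t}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $g(\ell):=f(\Psi(\ell))$ if $\Psi(\ell)>b$, and $g(\ell):=0$ otherwise. We
claim that every configuration with $\Psi\le\Psi_0$ satisfies
\begin{equation}\label{eq:generator}
  \sum_{i,j\,:\,\ell_i>\ell_j}\frac{\ell_i}{n}
  \bigl(g(\ell^{i\to j})-g(\ell)\bigr)\le-\lambda g(\ell).
\end{equation}
If $\Psi\le b$, both sides vanish by Lemma~\ref{lem:basic}. If $\Psi>b$, then
Lemma~\ref{lem:basic} and concavity give
$g(\ell^{i\to j})\le f(\Psi-\delta_{ij})\le g(\ell)-f'(\Psi)\,\delta_{ij}$. So
the left side is at most $-f'(\Psi)D\le-\lambda g(\ell)$, as claimed.

The process only visits configurations with $\Psi\le\Psi_0$. By Kolmogorov's
forward equation for finite chains, \eqref{eq:generator} therefore implies
$\frac{d}{dt}\Ex[g(\ell(t))]\le-\lambda\,\Ex[g(\ell(t))]$. Since
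$g(\ell(t))\ge1$ whenever $\tau>t$, we conclude that
$\Pr[\tau>t]\le\Ex[g(\ell(t))]\le f(\Psi_0)\,e^{-\lambda t}$.
\end{proof}

\section{Analysis of \RLS}\label{sec:analysis}

There is one phase for each inequality of the Median Lemma.
\begin{description}
\item[Phase 1] lasts until $\Psi\le n$. We denote its length by $T_1$.
\item[Phase 2] lasts from then until $\Psi=0$. We denote its length by $T_2$.
\end{description}
Either phase may be empty, and $T=T_1+T_2$ by Lemma~\ref{lem:basic}.

\subsection{Phase 1: Reaching Potential at Most $n$}

\begin{lemma}\label{lem:phase1}
For all $t\ge0$ we have $\Pr[T_1>t]\le(n+1)\,e^{-t/24}$.
\end{lemma}

\begin{proof}
Take the concave function $f(x):=1+\sqrt x/\avg\ge1$. For $\Psi>n$, the Median
Lemma gives
\[
  f'(\Psi)\,D
  \ge\frac{1}{2\avg\sqrt\Psi}\cdot\frac{\Psi+\avg\sqrt\Psi}{12}
  =\frac{f(\Psi)}{24}.
\]
Moreover, $\Psi_0\le m^2$ implies $f(\Psi_0)\le1+m/\avg=n+1$. Now apply
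Lemma~\ref{lem:drift} with $b=n$ and $\lambda=1/24$.
\end{proof}

\subsection{Phase 2: Reaching Perfect Balance}

\begin{lemma}\label{lem:phase2}
For all $t\ge0$ we have $\Pr[T_2>t]\le2\,e^{-tm/(16n^2)}$.
\end{lemma}

\begin{proof}
By the strong Markov property at time $T_1$, it suffices to consider a start
with $\Psi_0\le n$. Take $f(x):=2\sqrt x/(1+\sqrt x)$. Its derivative
$1/\bigl(\sqrt x\,(1+\sqrt x)^2\bigr)$ is decreasing, so $f$ is concave. Also
$f<2$ everywhere, and $f(x)\ge1$ for $x\ge1$. For $1\le\Psi\le n$, the Median
Lemma gives
\[
  f'(\Psi)\,D
  \ge\frac{\avg}{4n}\cdot\frac{\Psi}{(1+\sqrt\Psi)^2}
  =\frac{\avg}{16n}\,f(\Psi)^2
  \ge\frac{m}{16n^2}\,f(\Psi).
\]
Since $\Psi$ is an integer, Lemma~\ref{lem:drift} applies with $b=0$ and
$\lambda=m/(16n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:phase1} and~\ref{lem:phase2} say that, for every $s\ge0$,
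\[
  \Pr\bigl[T_1>24\ln(n+1)+24s\bigr]\le e^{-s}
  \qquad\text{and}\qquad
  \Pr\bigl[T_2>16s\,n^2/m\bigr]\le2e^{-s}.
\]
Integrating over $s$ gives $\Ex[T_1]\le24\ln(n+1)+24$ and
$\Ex[T_2]\le32\,n^2/m$, and a union bound gives the tail estimate for $T$.
Finally, for any constant $\gamma>0$, the choice $s=(\gamma+2)\ln n$ shows that
$T=O(\ln n+\ln n\cdot n^2/m)$ with probability at least
$1-3n^{-\gamma-2}\ge1-n^{-\gamma}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both known bounds on the balancing time of \RLS{} follow from one inequality
between the quadratic potential and its drift. The proof applies unchanged to
the variant of~\cite{Gol,GLMPS}, in which a ball moves only if
$\ell_i>\ell_j+1$, because the omitted moves have $\delta_{ij}=0$. We have not
tried to optimize the constants.

The authors of~\cite{BKLM} ask about bins with speeds, balls with weights, and
networks other than the complete graph. We do not address these settings.
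Quadratic potentials are available in all three, so a natural next step is to
look for analogues of the Median Lemma there.

\end{document}
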